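# Homogeneity of Posterior Cluster Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected partition of a cluster ensemble is known to be unique if the ensemble lies in a small ball. This condition excludes diverse ensembles. We show that the posterior of a correctly specified clustering model needs no such condition. Suppose that a hidden partition of $m$ points into at most $\ell$ clusters is observed through noisy pairwise comparisons, each carrying information $h$. Then the posterior has an asymptotically unique and stable expected partition for every prior if and only if $m^\ell h^{\ell-1}\to\infty$. This covers the sparse planted partition model at every signal strength, including its phase transitions, without added side information. The same conclusion holds for equally weighted Gaussian mixtures in any dimension and under any prior on bounded centers. In both models, the mean of $n$ posterior samples has $1+1/n$ times the optimal squared error, up to a vanishing term, however diverse the samples are.

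## 1 Introduction

Consensus clustering replaces a single partition of a dataset by an ensemble of partitions and a summary of that ensemble. A common summary is the mean partition, which minimizes the average squared distance to the members after optimal relabeling [8]. Such a summary is meaningful only if it is essentially unique.

Jain [11] proved uniqueness for ensembles supported in a small ball, and called ensembles with a unique mean homogeneous. He observed experimentally that more data make uniqueness more likely. He left open how to go beyond the ball condition, and when the diversity of an ensemble conflicts with the stability of its consensus. Existing justifications of consensus clustering also assume a concentrated ensemble [12, 23]. Means of generic finite samples in orbit spaces are unique [15], but this does not exclude distant solutions of almost equal cost.

We answer both questions for *posterior ensembles*, whose members are drawn from the conditional law of a hidden partition given the data. These ensembles usually have full support, and in high-dimensional or sparse problems they remain diverse as the dataset grows. Whether they have several modes beyond those created by relabeling is a standing concern for mixtures [22] and networks [18]. The cavity analysis of block models works with the picture of a single state and its relabelings [7, 21].

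This paper makes four contributions:

1. *A criterion for diverse ensembles.* We characterize a stable form of homogeneity by a statistic of contingency tables that requires no label alignment (Theorem 3.2).
2. *A sharp threshold.* Pairwise observations make the posterior asymptotically homogeneous for every prior exactly when $m^\ell h^{\ell-1}\to\infty$ (Theorem 4.1).
3. *Gaussian mixtures.* We determine the mixing weights for which the posterior is asymptotically homogeneous, uniformly in the dimension and in the prior on bounded centers (Theorem 4.4).
4. *Stability and diversity.* In these models diversity does not destabilize the consensus, and voting over posterior samples approaches the Bayes error (Corollary 4.5).

The closest earlier results concern overlap concentration in Bayesian inference. One approach perturbs the posterior by revealing labels or adding a side channel [1, 2, 6, 16]. The perturbation can select one of several unrelated modes, so it does not settle uniqueness for the original posterior. A second approach assumes a structured prior and works at differentiability points of a limiting free energy [5, 13]. Much more is known in special cases, such as two symmetric communities [24]. Several of these works also control fluctuations between datasets, which we do not. Our results concern the unperturbed posterior given the data. They hold at every parameter value and do not require a limiting free energy.

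Section 2 introduces partition spaces, Section 3 develops the criterion, and Section 4 treats posterior ensembles. Section 5 concludes. The appendix contains the proofs.

## 2 Partition Spaces

This section recalls the setting of [11], with distances rescaled so that datasets of different sizes can be compared. Throughout, $\ell\ge2$ is fixed. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\ell$.

### 2.1 Partitions and the Intrinsic Metric

We equip $\mathbb R^m$ with the inner product $\langle u,v\rangle=\frac1m\sum_ju_jv_j$. For $(\ell\times m)$-matrices with rows $x_a$ and $z_a$, we put $\langle\mathbf X,\mathbf Z\rangle=\sum_a\langle x_a,z_a\rangle$.

A *representation* is a non-negative $(\ell\times m)$-matrix whose columns sum to one. A *partition* $X$ is the orbit of a representation $\mathbf X$ under the group $\Pi$ of row permutations. It is *hard* if its entries are zero or one. We write $\mathcal P$ for the set of partitions and $\mathcal P^+$ for the hard ones. The intrinsic metric is
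$$\delta(X,Z)=\min_{\mathbf P\in\Pi}\|\mathbf X-\mathbf{PZ}\|.$$
We use the same formula for arbitrary matrices. Representations have norm at most one, with equality for hard partitions, and $\delta\le\sqrt2$ on $\mathcal P$. On $\mathcal P^+$, the value $\delta^2/2$ is the misclassification rate under the best relabeling.

### 2.2 Fréchet Functions

An *ensemble* is a probability measure $Q$ on $\mathcal P^+$. Its Fréchet function is
$$F_Q(Z)=\int\delta(X,Z)^2\,dQ(X),\qquad Z\in\mathcal P.$$
The minimizers of $F_Q$ are the *expected partitions*. The minimum $V_Q$ is the *variation*, which measures diversity. A *mean partition* of a sample is an expected partition of its empirical measure.

## 3 Homogeneity of a Diverse Ensemble

This section defines a quantitative form of homogeneity that places no restriction on the support or the variation. It then gives an equivalent criterion that is free of labels.

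### 3.1 Heterogeneity

The *heterogeneity* of $Q$ is
$$\eta(Q)=\sup_{M}\ \sup_{Z\in\mathcal P}\int\bigl|\delta(X,Z)^2-V_Q-\delta(M,Z)^2\bigr|\,dQ(X),$$
where $M$ ranges over the expected partitions. Thus $\eta$ is the error in Pythagoras' identity at an expected partition. A sequence of possibly random ensembles is *asymptotically homogeneous* if $\mathbb E\,\eta(Q)\to0$ as $m\to\infty$.

**Proposition 3.1.** *Let $M$ be an expected partition of $Q$.*

1. *If $F_Q(Z)\le V_Q+\varepsilon$, then $\delta(M,Z)^2\le\varepsilon+\eta(Q)$.*
2. *Independent $X,X'\sim Q$ satisfy $\mathbb E\,|\delta(X,X')^2-2V_Q|\le2\eta(Q)$.*

The first assertion is immediate from the definition. For the second, apply the definition with $Z=X'$ and then with $Z=M$.

Small heterogeneity therefore forces all minimizers and all near-minimizers of $F_Q$ to be close to each other. This is what we mean by an asymptotically unique and stable expected partition. We make no claim about exact ties between nearby partitions.

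### 3.2 Dissent

For a tuple $J\in\{1,\dots,m\}^r$, let $T_J(X)$ indicate that all points of $J$ lie in one cluster of $X$. The *dissent* of $Q$ is
$$\kappa(Q)=\sum_{r=2}^{\ell}\frac1{m^{2r}}\sum_{J,J'\in\{1,\dots,m\}^r}\operatorname{Cov}_Q(T_J,T_{J'})^2 .$$

**Theorem 3.2.** *Let $Q$ be an ensemble with expected partition $M$.*

1. *We have $c\,\kappa(Q)\le\eta(Q)\le C\kappa(Q)^{1/(12\ell)}$.*
2. *For every $n\geq 1$, the mean partitions $M_n$ of $n$ independent draws from $Q$ satisfy*
$$\mathbb E\max_{M_n}\Bigl|\delta(M_n,M)^2-\frac{V_Q}{n}\Bigr|\le C\kappa(Q)^{1/(12\ell)}.$$

Dissent is easy to estimate. Let $K_r(X,X')=\sum_{a,b}\langle x_a,x'_b\rangle^r$ be the $r$-th power sum of the normalized contingency table. For four independent draws,
$$\kappa(Q)=\frac14\sum_{r=2}^\ell\mathbb E\bigl[K_r(X_1,X_3)-K_r(X_1,X_4)-K_r(X_2,X_3)+K_r(X_2,X_4)\bigr]^2. \tag{1}$$
The summands are bounded, so the number of draws needed for a given additive accuracy does not depend on $m$.

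## 4 Homogeneity of Posterior Ensembles

This section presents the main results. A hidden partition $X_*\in\mathcal P^+$ and data $Y$ are drawn from a joint model. The *posterior ensemble* $Q_Y$ is the law of $X_*$ given $Y$ in that model.

### 4.1 Pairwise Observations

Let $X_*$ have an arbitrary prior on $\mathcal P^+$. For each unordered pair $e$ of points, put $\sigma_e=+1$ if the two points share a cluster and $\sigma_e=-1$ otherwise. Given $X_*$, the observations $Y_e$ are independent with laws $\mu_{\sigma_e}$. Here $\mu_+$ and $\mu_-$ are arbitrary probability measures on a common space and may depend on $m$.

With $\mu=(\mu_++\mu_-)/2$, we can write $d\mu_\pm=(1\pm t)\,d\mu$ for a function $t$ with $|t|\le1$. The *information* of an observation is
$$h=\int t^2\,d\mu .$$
This is the Le Cam divergence, which is within a factor of two of the squared Hellinger distance between $\mu_+$ and $\mu_-$.

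**Theorem 4.1.**

1. *For every $m$, every prior, and all $\mu_\pm$ with $h>0$,*
$$\mathbb E\,\eta(Q_Y)\le C\,\min\{m,\ m^\ell h^{\ell-1}\}^{-c}.$$
2. *Consider any observation laws for which $m^\ell h^{\ell-1}$ stays bounded along a sequence $m\to\infty$. Then there are priors, a number $\alpha>0$, and numbers $\varepsilon_m\to0$ with the following property for large $m$. With probability at least $\alpha$, there are partitions $Z_+,Z_-$ such that*
$$F_{Q_Y}(Z_\pm)\le V_{Q_Y}+\varepsilon_m\qquad\text{and}\qquad\delta(Z_+,Z_-)\ge\alpha .$$

*Consequently, the posterior ensembles are asymptotically homogeneous for every sequence of priors if and only if $m^\ell h^{\ell-1}\to\infty$.*

The threshold lies far below the usual detection scale $h\asymp1/m$. For three clusters, for example, any number of randomly chosen exact comparisons that is much larger than $\sqrt m$ suffices. Almost all points may then remain unobserved.

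**Corollary 4.2.** *Fix $a,b\ge0$ with $a\ne b$. Join pairs independently with probability $a/m$ within clusters and $b/m$ between clusters. For every prior, the posterior given the graph satisfies $\mathbb E\,\eta(Q_Y)\le C_{a,b,\ell}\,m^{-c}$.*

Indeed, $h\ge(a-b)^2/(2(a+b)m)$. The corollary includes unbalanced and dependent labels, planted colorings, and all critical values of $(a,b)$.

For $\ell\ge3$, it is not enough to show that all modes have the same co-association matrix. The prior in Theorem 4.1(2) has two distant modes that induce the same law on every set of fewer than $\ell$ points. We therefore need a decorrelation inequality of higher order, which holds for arbitrary hidden bits. We write $\sigma_S=\prod_{e\in S}\sigma_e$.

**Proposition 4.3.** *Let $E$ be a finite set and let $(A,\sigma)$ be any random element of $\{0,1\}\times\{\pm1\}^E$. Given $(A,\sigma)$, let the $Y_e$ be independent with laws $\mu_{\sigma_e}$ and information $h>0$. Put $b(S)=\mathbb E\,|\operatorname{Cov}(A,\sigma_S\mid Y)|$. Then every non-empty family $\mathcal F$ of $r$-element subsets of $E$ satisfies*
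$$\frac1{|\mathcal F|}\sum_{S\in\mathcal F}b(S)^2\le C_r\Biggl(\frac1{\sqrt{|\mathcal F|h^r}}+\sqrt h+\frac1{|\mathcal F|}\sum_{S\in\mathcal F}\ \sum_{\emptyset\ne R\subsetneq S}b(R)\Biggr),$$
*where $C_r$ depends only on $r$.*

If the covariances were large, the squared error of the Bayes predictor of $A$ would correlate with many orthogonal functions of the noise. This is impossible for a bounded variable. For $r=1$, the argument resembles the classical square-root bound on the total influence of a monotone function. It is also related to Chatterjee's use of undetectable changes of noise [4].

### 4.2 Gaussian Mixtures

Fix $R>0$ and positive weights $w_1,\dots,w_\ell$ with sum one. The centers $\theta=(\theta_1,\dots,\theta_\ell)$ have an arbitrary joint prior subject to $\theta_a\in\mathbb R^d$ and $|\theta_a|\le R$, where $|\cdot|$ is the ordinary Euclidean norm. Labels $a_1,\dots,a_m$ are drawn from $w$, independently of each other and of $\theta$. They define $X_*$. We observe $Y_j=\theta_{a_j}+\xi_j$ with independent standard Gaussian vectors $\xi_j$.

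We call $w$ *unambiguous* if any two sets of labels with the same total weight carry the same multiset of weights. Equal weights are unambiguous, and so are almost all weight vectors. The vector $(\frac14,\frac14,\frac12)$ is not.

**Theorem 4.4.** *The supremum of $\mathbb E\,\eta(Q_Y)$ over all dimensions $d$ and all priors on the centers tends to zero as $m\to\infty$ if and only if $w$ is unambiguous.*

No separation of the centers is assumed. The theorem includes the regime $d\asymp m$, in which the centers cannot in general be estimated consistently.

### 4.3 Stability vs. Diversity

Theorems 4.1 and 4.4 determine what consensus clustering gains. Let $X_1,X_2,\dots$ be draws from $Q_Y$ that are independent of each other and of $X_*$ given $Y$. Let $M_n$ be a mean partition computed from the first $n$ draws. The *vote* $\widehat X_n$ assigns each point to a cluster of largest membership in $M_n$.

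**Corollary 4.5.** *Suppose that $Q_Y$ is asymptotically homogeneous, and put $V=V_{Q_Y}$. Up to errors that tend to zero in $L^1$, uniformly in $n$, the following hold:*

1. *$\delta(X_1,X_2)^2=2V$ and $\delta(M_n,X_*)^2=(1+1/n)\,V$.*
2. *The expected misclassification rate of $\widehat X_n$ exceeds that of the best estimator based on $Y$ by at most $2/\sqrt n$.*

Thus consensus halves the squared error of an individual member as $n$ grows, at every level of diversity. Moreover, the disagreement of just two members estimates the error of the consensus on the dataset at hand.

The results also give a diagnostic. Substantial dissent on a sufficiently large dataset is evidence that the model is misspecified or that the sampler does not draw from its posterior.

## 5 Conclusion

For posterior ensembles in two standard clustering models, the data enforce homogeneity while the ensemble may remain diverse. For pairwise observations we found the exact order of information needed. For Gaussian mixtures with bounded centers, the only obstruction is an ambiguity of the weights. Dissent characterizes the resulting form of homogeneity and can be estimated without aligning labels.

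The results assume a correctly specified model and a fixed bound on the number of clusters. The exponents are small and have not been optimized, and we do not address the cost of posterior sampling. Growing numbers of clusters, general block matrices, and misspecified models remain open.

## A Preliminaries

This section collects the tools used in the proofs.

### A.1 Moments

For a matrix $\mathbf A$ with rows $a_1,\dots,a_\ell$, put $T_r(\mathbf A)=\sum_pa_p^{\otimes r}$. For a hard partition, this tensor has entries $T_J(X)$. The next lemma is a standard form of moment comparison; compare [9].

**Lemma A.1.** *Suppose that $\|\mathbf A\|,\|\mathbf B\|\le1$ and $\|T_r(\mathbf A)-T_r(\mathbf B)\|\le\Delta$ for $1\le r\le\ell$. Then $\delta(\mathbf A,\mathbf B)\le C\Delta^{1/\ell}$.*

*Proof.* The rows span a space of dimension at most $2\ell$. A random choice and a union bound give a unit vector $u$ with $|\langle a_p-b_q,u\rangle|\ge c\|a_p-b_q\|$ for all $p,q$.

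The first $\ell$ power sums of the numbers $\langle a_p,u\rangle$ and of the numbers $\langle b_q,u\rangle$ differ by at most $\Delta$. By Newton's identities, the monic polynomials with these roots have coefficients within $C\Delta$ of each other. All roots lie in $[-1,1]$, so Ostrowski's root perturbation theorem [3, Chapter VIII] matches them within $C\Delta^{1/\ell}$. We use the same matching for the rows. ∎

### A.2 Probabilistic Facts

We write TV for total variation distance.

**(F1) Conditioning.** Let $\mathbb P,\mathbb P'$ be laws of a pair $(x,y)$, where $x$ takes finitely many values. Then
$$\mathbb E_{\mathbb P}\,\mathrm{TV}\bigl(\mathbb P(\cdot\mid y),\mathbb P'(\cdot\mid y)\bigr)\le2\,\mathrm{TV}(\mathbb P,\mathbb P').$$
To see this, apply the triangle inequality to the law with $y$-marginal from $\mathbb P$ and conditional law from $\mathbb P'$.

**(F2) Independent labels.** Suppose that the columns of a hard representation $\mathbf X$ are independent, and put $\mathbf N=\mathbb E\mathbf X$. Then every $Z\in\mathcal P$ satisfies
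$$\mathbb E\,\bigl|\delta(X,Z)^2-1+\|\mathbf N\|^2-\delta(N,Z)^2\bigr|\le2\,\mathbb E\max_{\mathbf P}|\langle\mathbf X-\mathbf N,\mathbf{PZ}\rangle|\le2\sqrt{\ell!/m}.$$
The first inequality follows by expanding squares and needs no independence. The second holds because each inner product is centered and has variance at most $1/m$.

**(F3) Erasure comparison** ([19]; see also [20, Section 4 and Appendix A]). Suppose that $2h\le1$. Let $\widetilde Y$ reveal each $\sigma_e$ independently with probability $2h$. Then the mutual informations satisfy $I(W;Y)\le I(W;\widetilde Y)$ for every Markov chain $W\to\sigma\to(Y,\widetilde Y)$. This uses that the Kullback–Leibler contraction coefficient of a binary-input channel is at most $\int(\sqrt{d\mu_+}-\sqrt{d\mu_-})^2\le2h$.

**(F4) Marton's inequality** [14]. A law $\pi'$ and a product law $\pi$ on $\{1,\dots,\ell\}^m$ can be coupled so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\pi'\|\pi)/(2m)}$.

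**(F5) Gaussian side information** [10, 17]. Let $\theta$ be a bounded random vector and let $U_s=\sqrt s\,\theta+\zeta$ with independent standard Gaussian noise $\zeta$. Then
$$\frac d{ds}\,\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid U_s)=-\mathbb E\,\|\operatorname{Cov}(\theta\mid U_s)\|_F^2 .$$

## B Proofs

### B.1 Proof of Theorem 3.2 and Equation (1)

Parts 1–2 prove Equation (1) and the lower bound on $\eta$. Parts 3–5 prove the upper bounds.

**1.** Let $\Sigma_r$ be the covariance operator of $T_r(X)$. Then $\kappa=\sum_{r=2}^\ell\operatorname{tr}\Sigma_r^2$. We also have $\Sigma_1=0$, because $T_1(X)=\mathbf 1$. Since $K_r(X,X')=\langle T_r(X),T_r(X')\rangle$, the bracket in (1) is the inner product of two independent centered vectors with covariance $2\Sigma_r$. This proves (1).

**2.** Fix $u\in\{0,1\}^m$ and $k\le\ell$, and put $z=(\mathbf 1-ku/\ell)/\ell$. Let $\mathbf Z$ have $k$ rows equal to $z+u/\ell$ and all other rows equal to $z$. Then $\mathbf Z$ is a representation, and
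$$\max_{\mathbf P}\langle\mathbf X,\mathbf{PZ}\rangle=\langle\mathbf 1,z\rangle+\tfrac1\ell\bigl(\text{sum of the $k$ largest values }\langle x_a,u\rangle\bigr).$$
Independent $X,X''\sim Q$ satisfy $\mathbb E|\delta(X,Z)^2-\delta(X'',Z)^2|\le2\eta$. Hence the order statistics of $(\langle x_a,u\rangle)_a$ and $(\langle x''_a,u\rangle)_a$ differ by at most $2\ell\eta$ in expectation.

Applying this to the rows $u$ of a fixed hard partition $X'$ gives $\mathbb E|K_r(X,X')-K_r(X'',X')|\le C\eta$. Since $0\le K_r\le1$, we get $\langle T_r(X'),\Sigma_rT_r(X')\rangle\le C\eta$. The average of the left side over $X'\sim Q$ is at least $\operatorname{tr}\Sigma_r^2$. Thus $\kappa\le C\eta$.

**3.** If $\kappa=0$, then $Q$ is a point mass. If $\kappa>1$, the upper bounds are trivial. Otherwise, put $\varepsilon=\kappa^{1/(6\ell)}$.

The positive semidefinite operator $\Omega=\mathbb E\sum_ax_a\otimes x_a$ on $\mathbb R^m$ has trace one. Let $\Gamma$ project onto its eigenspaces with eigenvalues above $\varepsilon^2$. Then $\Gamma$ has rank at most $\varepsilon^{-2}$. We apply $\Gamma$ to matrices row by row. For independent $X,X'\sim Q$ and $r\le\ell$, the Cauchy–Schwarz inequality gives
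$$\mathbb E\|T_r(\Gamma\mathbf X)-T_r(\Gamma\mathbf X')\|^2=2\operatorname{tr}(\Gamma^{\otimes r}\Sigma_r)\le2\varepsilon^{-\ell}\sqrt\kappa=2\varepsilon^{2\ell}.$$
By Lemma A.1, $\mathbb E\,\delta(\Gamma\mathbf X,\Gamma\mathbf X')\le C\varepsilon$. We can therefore fix a matrix $\mathbf N_0$ and a representation $\mathbf X$ of each $X$ such that $\mathbb E\|\Gamma\mathbf X-\mathbf N_0\|\le C\varepsilon$.

For any matrix $\mathbf Z$, we also have
$$\mathbb E\max_{\mathbf P}|\langle\mathbf X-\Gamma\mathbf X,\mathbf{PZ}\rangle|\le\Bigl(\ell\,\mathbb E\sum_{a,b}\langle x_a,z_b-\Gamma z_b\rangle^2\Bigr)^{1/2}\le\sqrt\ell\,\varepsilon\|\mathbf Z\|.$$
Together these give $\mathbb E\max_{\mathbf P}|\langle\mathbf X-\mathbf N_0,\mathbf{PZ}\rangle|\le C\varepsilon\|\mathbf Z\|$. By Jensen's inequality, replacing $\mathbf N_0$ with $\mathbf N=\mathbb E\mathbf X$ costs at most a factor of two. Hence, with $\gamma=C\varepsilon$,
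$$\mathbb E\max_{\mathbf P}|\langle\mathbf X-\mathbf N,\mathbf{PZ}\rangle|\le\gamma\|\mathbf Z\|\qquad\text{for all matrices }\mathbf Z. \tag{2}$$

**4.** Put $v=1-\|\mathbf N\|^2$. By (2) and the first inequality in (F2),
$$\mathbb E\,|\delta(X,Z)^2-v-\delta(N,Z)^2|\le2\gamma\qquad\text{for all }Z\in\mathcal P.$$
Moreover, $F_Q(N)\le\mathbb E\|\mathbf X-\mathbf N\|^2=v$. It follows that $v-2\gamma\le V_Q\le v$, and that $\delta(N,M)^2\le2\gamma$ for every expected partition $M$. Therefore $|\delta(N,Z)^2-\delta(M,Z)^2|\le4\sqrt\gamma$ and $\eta\le4\gamma+4\sqrt\gamma$. This completes the first assertion.

**5.** Write the sample as $\mathbf X_i=\mathbf N+\mathbf W_i$ and put
$$\xi=\frac1n\sum_i\max_{\mathbf P}|\langle\mathbf W_i,\mathbf{PN}\rangle|+\frac1{n^2}\sum_{i\ne k}\max_{\mathbf P}|\langle\mathbf W_i,\mathbf{PW}_k\rangle|.$$
Then $\mathbb E\xi\le2\gamma$ by (2) and independence.

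For arbitrary permutations $\mathbf P_i$, let $\overline{\mathbf N}$ and $\overline{\mathbf W}$ be the averages of $\mathbf P_i\mathbf N$ and $\mathbf P_i\mathbf W_i$. Since $\|\mathbf W_i\|^2=v-2\langle\mathbf W_i,\mathbf N\rangle$, we have
$$\bigl|\|\overline{\mathbf W}\|^2-v/n\bigr|\le2\xi,\qquad|\langle\overline{\mathbf W},\mathbf B\rangle|\le\xi \tag{3}$$
for every $\mathbf B$ in the convex hull of the orbit of $\mathbf N$.

By the variance decomposition, every mean partition is represented by $\overline{\mathbf N}+\overline{\mathbf W}$ for permutations that maximize the norm of this matrix. Comparing with $\mathbf P_i=\mathbf I$ and using (3) yields
$$\frac1n\sum_i\|\mathbf P_i\mathbf N-\overline{\mathbf N}\|^2=\|\mathbf N\|^2-\|\overline{\mathbf N}\|^2\le8\xi.$$
Thus $\delta(\overline{\mathbf N},\mathbf N)^2\le8\xi$. Again by (3), the value $\|\overline{\mathbf N}+\overline{\mathbf W}-\mathbf{PN}\|^2$ is within $6\xi$ of $\|\overline{\mathbf N}-\mathbf{PN}\|^2+v/n$ for every $\mathbf P$. Hence $|\delta(M_n,N)^2-v/n|\le14\xi$. Part 4 allows us to replace $N$ and $v$ with $M$ and $V_Q$. ∎

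### B.2 Proof of Proposition 4.3

In this proof, constants depend only on $r$. Parts 1–2 set up an orthogonality argument. Parts 3–4 construct test functions for weak and for strong observations, and Part 5 concludes.

**1.** The statistic $t(Y_e)$ is sufficient for $\sigma_e$. We may therefore assume that $\mu$ is a law on $[-1,1]$ with mean zero and second moment $h$, and that $d\mu_\pm=(1\pm t)\,d\mu$.

Let $\tau\le1/2$ be the constant chosen in Part 3, and put $I=[-\tau,\tau]$. We may assume $h\le\tau^2/8$, since otherwise the term $\sqrt h$ makes the assertion trivial. Then $q=\mu(I^c)\le h/\tau^2\le1/8$.

We will choose functions $s_\pm$ with
$$\int s_\pm\,d\mu_\pm=0,\qquad\int s_\pm^2\,d\mu_\pm\le Ch. \tag{4}$$
Given $(A,\sigma)$, the products $s_S=\prod_{e\in S}s_{\sigma_e}(Y_e)$ are orthogonal for distinct sets $S$. With $f=\mathbb E[A\mid Y]$, the Cauchy–Schwarz inequality gives
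$$\Bigl|\sum_{S\in\mathcal F}\mathbb E\bigl[(A-f)^2s_S\bigr]\Bigr|\le C\sqrt{|\mathcal F|h^r}. \tag{5}$$

**2.** Fix $S\in\mathcal F$. Let $\mathbb E_S$ denote expectation given the observations outside $S$. Put
$$\bar A=A-\mathbb E_SA,\qquad k_R=\mathbb E_S[\bar A\sigma_R]\quad(R\subseteq S),\qquad\beta_S=\sum_{\emptyset\ne R\subsetneq S}|k_R|.$$
Note that $|k_R|\le1$. For $t\in[-1,1]^S$, write $t_R=\prod_{e\in R}t_e$ and $L(t)=\prod_{e\in S}(1+\sigma_et_e)$. Define
$$D(t)=\mathbb E_SL(t),\qquad G(t)=\mathbb E_S[\bar AL(t)]=\sum_{\emptyset\ne R\subseteq S}k_Rt_R,\qquad g=G/D.$$
Where $D=0$, we have $G=0$ and set $g=0$. Then $|g|\le1$, and Bayes' rule gives $A-f=\bar A-g(Y_S)$ almost surely.

The signed measures $\omega_\pm=s_\pm\mu_\pm$ have total mass zero. Therefore
$$\Phi_S:=\mathbb E_S\bigl[(A-f)^2s_S\bigr]=\mathbb E_S\int(g^2-2\bar Ag)\prod_{e\in S}\omega_{\sigma_e}(dt_e). \tag{6}$$
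We show that $s_\pm$ can be chosen, depending only on $\mu$ and $r$, such that
$$\Phi_S\le-(h/4)^rk_S^2+Ch^r(\beta_S+\sqrt h). \tag{7}$$

**3.** Suppose first that $\int_It^2\,d\mu\ge h/2$. Let $\bar t$ be the mean of $\mu$ conditioned on $I$. Put $\omega=(t-\bar t)\mathbf 1_I\,\mu$ and $\omega_\pm=\pm\omega$. Then (4) holds because $1\pm t\ge1/2$ on $I$. Since $|\int_It\,d\mu|=|\int_{I^c}t\,d\mu|\le h/\tau$, we have
$$v:=\int t\,d\omega=\int_I(t-\bar t)^2\,d\mu\in[h/4,\,h].$$
For smooth $\phi$, Fubini's theorem gives $\int\phi\,d\omega=\int_I\phi'(x)\,\omega((x,\tau])\,dx$. The weight $\omega((x,\tau])$ is non-negative and integrates to $v$. We apply this in each coordinate of (6). With $\partial=\prod_{e\in S}\partial/\partial t_e$ and $\rho=\mathbb E_S\sigma_S$, we obtain
$$\Phi_S\le v^r\sup_{I^S}\partial\bigl(\rho g^2-2k_Sg\bigr).$$

The polynomial $D$ is multi-affine, has coefficients in $[-1,1]$, and satisfies $D(0)=1$. On $[-\frac12,\frac12]^S$ we have $D\ge2^{-r}$. On this cube, all derivatives of order at most $r+1$ of the functions $t_R/D$ are therefore bounded by a constant independent of $\tau$.

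Write $g=k_Sg_1+g_2$ with $g_1=t_S/D$. Then $\partial g_1(0)=1$ and $\partial(g_1^2)(0)=0$. We can thus fix $\tau=\tau(r)$ so small that $\partial(\rho g_1^2-2g_1)\le-1$ on $I^S$. The terms containing $g_2$ contribute at most $C\beta_S$. Hence $\Phi_S\le v^r(-k_S^2+C\beta_S)$, which implies (7).

**4.** Suppose now that $\int_{I^c}t^2\,d\mu>h/2$. Let $\nu$ be $\mu$ conditioned on $I$, and put
$$\omega_\pm=\mathbf 1_{I^c}\,\mu_\pm-\mu_\pm(I^c)\,\nu .$$
We have $\mu_\pm(I^c)\le2q$. Moreover, $s_\pm=1$ on $I^c$ and $|s_\pm|\le8q$ on $I$. Thus (4) holds.

We expand the product in (6) according to the set $R\subseteq S$ of coordinates that use the first summand of $\omega_\pm$. The term $R=S$ equals
$$\int_{(I^c)^S}(Dg^2-2Gg)\,d\mu^{\otimes r}=-\int_{(I^c)^S}Dg^2\,d\mu^{\otimes r}\le-2^{-r}\int_{(I^c)^S}G^2\,d\mu^{\otimes r}.$$
Since $G^2\ge k_S^2t_S^2-2\beta_S$, this is at most $-(h/4)^rk_S^2+Ch^r\beta_S$.

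Now let $R\ne S$. The coordinates outside $R$ lie in $I$, so $\mathbb E_S\prod_{e\in R}(1+\sigma_et_e)\le2^rD(t)$. Furthermore, $|g^2-2\bar Ag|\le3|g|$ and $D|g|=|G|\le\beta_S+|t_S|$. The absolute value of the term is therefore at most
$$Cq^{r-|R|}\int(\beta_S+|t_S|)\,d(\mathbf 1_{I^c}\mu)^{\otimes R}\,d\nu^{\otimes(S\setminus R)}\le Cq^r\Bigl(\beta_S+\int|t|\,d\nu\Bigr).$$
Since $q\le Ch$ and $\int|t|\,d\nu\le\sqrt{2h}$, we again obtain (7).

**5.** Taking expectations in (7), summing over $S$, and using (5) gives
$$\frac1{|\mathcal F|}\sum_S\mathbb Ek_S^2\le C\Bigl(\frac1{\sqrt{|\mathcal F|h^r}}+\sqrt h+\frac1{|\mathcal F|}\sum_S\mathbb E\beta_S\Bigr).$$
Replacing the observations in $S$ with independent draws from $\mu$ changes the joint law of $(A,\sigma,Y)$ by at most $r\sqrt h$ in total variation. By (F1),
$$\mathbb E\,|k_R-\operatorname{Cov}(A,\sigma_R\mid Y)|\le C\sqrt h\qquad\text{for all }R\subseteq S.$$
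Thus $b(S)^2\le2\mathbb Ek_S^2+Ch$ and $\mathbb E\beta_S\le\sum_{\emptyset\ne R\subsetneq S}b(R)+C\sqrt h$. The assertion follows. ∎

### B.3 Proof of Theorem 4.1

Put $\Lambda=\min\{m,m^\ell h^{\ell-1}\}$. Parts 1–2 show that $\mathbb E\kappa(Q_Y)\le C\Lambda^{-1/2^{\ell+1}}$, for which we may assume $\Lambda\ge2\ell$. The first assertion then follows from Theorem 3.2 and Jensen's inequality. Parts 3–5 prove the second assertion.

**1.** Suppose that $h\le m^{-1/2}$. Fix a tuple $J'$ and put $A=T_{J'}(X_*)$. For $1\le r\le\ell-1$, let $\mathcal F_r$ be the family of stars with $r$ edges on the data points. Then $|\mathcal F_r|h^r\ge c\,m(mh)^r\ge c\Lambda$.

Let $b_r$ be the average of $b(S)$ over $\mathcal F_r$. A uniform $k$-element subset of a uniform member of $\mathcal F_r$ is uniform in $\mathcal F_k$. Proposition 4.3 therefore gives
$$b_r^2\le C\bigl(\Lambda^{-1/4}+b_1+\dots+b_{r-1}\bigr).$$
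By induction, $b_r\le C\Lambda^{-1/2^{r+2}}$.

Let $J=(j_0,\dots,j_r)$ have distinct entries, and let $S$ be the star joining $j_0$ to the others. Then
$$T_J(X_*)=\prod_{e\in S}\frac{1+\sigma_e}2=2^{-r}\sum_{R\subseteq S}\sigma_R .$$
Tuples with repeated entries form a fraction of at most $\ell^2/m$. Hence the average over $J$ of $\mathbb E|\operatorname{Cov}(T_J,T_{J'}\mid Y)|$ is at most $C\Lambda^{-1/2^{\ell+1}}$, uniformly in $J'$. Since the covariances lie in $[-1,1]$, this bounds $\mathbb E\kappa(Q_Y)$.

**2.** Suppose that $h>m^{-1/2}$. Let $\pi_x$ be the prior probability and $p_x$ the likelihood of a hard partition $x$. Let $X'$ be a posterior sample, and let $d(x,x')$ count the pairs on which the signs $\sigma_e$ of $x$ and $x'$ differ. Since $\int\sqrt{1-t^2}\,d\mu\le e^{-h/2}$, we have
$$\mathbb P(X_*=x,X'=x')=\int\frac{\pi_xp_x\,\pi_{x'}p_{x'}}{\sum_z\pi_zp_z}\le\sqrt{\pi_x\pi_{x'}}\int\sqrt{p_xp_{x'}}\le\sqrt{\pi_x\pi_{x'}}\,e^{-h\,d(x,x')/2}.$$
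Thus $\mathbb P(d(X_*,X')\ge u)\le\ell^me^{-hu/2}$, and $\mathbb E\,d(X_*,X')\le Cm/h\le Cm^{3/2}$.

If $T_J(X_*)\ne T_J(X')$, then $J$ contains a pair on which the signs differ. The average over $J$ of $\mathbb E\operatorname{Var}(T_J\mid Y)$ is therefore at most $Cm^{-1/2}$. By the Cauchy–Schwarz inequality, $\mathbb E\kappa(Q_Y)\le Cm^{-1/2}$.

**3.** Now let $m^\ell h^{\ell-1}$ be bounded, so that $mh\to0$. For an angle $\phi$, define a representation by
$$(\mathbf N_\phi)_{aj}=\frac1\ell\Bigl(1+\cos\Bigl(\phi+\frac{2\pi a}\ell+\frac{2\pi j}m\Bigr)\Bigr).$$
Its rows form a regular $\ell$-gon, and adding $2\pi/\ell$ to $\phi$ permutes them. For $m\ge3$,
$$\delta(N_\phi,N_\psi)^2=\tfrac1\ell\Bigl(1-\cos\operatorname{dist}\bigl(\phi-\psi,\tfrac{2\pi}\ell\mathbb Z\bigr)\Bigr). \tag{8}$$
The prior draws a fair bit $U$, sets $\phi=U\pi/\ell$, and draws the labels independently from the columns of $\mathbf N_\phi$.

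Consider $k<\ell$ given points and an unlabeled partition of them. Its probability is a trigonometric polynomial in $\phi$ of degree at most $k$ and with period $2\pi/\ell$. Hence it is constant. It follows that the observation $\widetilde Y$ in (F3) carries no information about $U$ when the graph of revealed pairs contains no tree on $\ell$ vertices.

By Harris' inequality, this event has probability at least $(1-(2h)^{\ell-1})^{(\ell m)^\ell}$, which is bounded away from zero. By (F3), the conditional entropy of $U$ given $Y$ is also bounded away from zero. Thus there is an $\alpha_0>0$ such that $p=\mathbb P(U=1\mid Y)$ lies in $[\alpha_0,1-\alpha_0]$ with probability at least $\alpha_0$.

**4.** By (F3), the mutual information between the labels and $Y$, given $U$, is at most $I(\sigma;Y)\le m^2h=o(m)$. By (F4), the law of the labels given $(Y,U)$ can be coupled with their product law given $U$ so that the expected fraction of differences tends to zero. Together with (F2), this gives
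$$\sup_{Z\in\mathcal P}\bigl|F_{Q_Y}(Z)-1+\|\mathbf N_0\|^2-H_p(Z)\bigr|\to0 \tag{9}$$
in probability, where $H_p(Z)=(1-p)\,\delta(N_0,Z)^2+p\,\delta(N_{\pi/\ell},Z)^2$.

**5.** The triangle inequality implies $H_p\ge p(1-p)\,\delta(N_0,N_{\pi/\ell})^2$. The matrices $\mathbf N_{\pi/\ell}$ and $\mathbf N_{-\pi/\ell}$ represent the same partition, and both attain its distance from $\mathbf N_0$. Hence both
$$\mathbf Z_\pm=(1-p)\mathbf N_0+p\,\mathbf N_{\pm\pi/\ell}$$
minimize $H_p$. By (9), they minimize $F_{Q_Y}$ up to an error that vanishes in probability.

Write $1-p+pe^{i\pi/\ell}=\varrho e^{i\psi}$. The matrices $\mathbf Z_\pm$ arise from $\mathbf N_{\pm\psi}$ by multiplying the cosine terms by $\varrho$. So $\delta(Z_+,Z_-)=\varrho\,\delta(N_\psi,N_{-\psi})$. For $p\in[\alpha_0,1-\alpha_0]$, we have $\varrho\ge1/\sqrt2$, and $\psi$ lies in a fixed compact subset of $(0,\pi/\ell)$. By (8), the distance is bounded away from zero. This proves the second assertion.

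If $m^\ell h^{\ell-1}$ does not tend to infinity, we apply the second assertion along a subsequence on which it is bounded. Proposition 3.1(1) then shows that $\mathbb E\eta(Q_Y)$ does not tend to zero. ∎

### B.4 Proof of Theorem 4.4

Parts 1–4 prove sufficiency and Part 5 proves necessity. Constants may depend on $\ell$, $R$, and $w$. All limits in Parts 1–4 are uniform in $d$ and in the prior. We write $\varphi$ for the standard Gaussian density in any dimension.

**1.** Let $B=\{1,\dots,2\ell\}$, and let $Y^-$ denote the data outside $B$. By exchangeability and Theorem 3.2, it suffices to show that
$$\mathbb E|\operatorname{Cov}(T_J,T_{J'}\mid Y)|\to0$$
for disjoint tuples $J,J'$ in $B$.

Apply (F5) conditionally on $Y^-$ and integrate over $[0,m^{1/4}]$. This yields a deterministic $s\le m^{1/4}$ such that $U=\sqrt s\,\theta+\zeta$ satisfies
$$\mathbb E\|\operatorname{Cov}(\theta\mid Y^-,U)\|_F^2\le\ell R^2m^{-1/4}. \tag{10}$$
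The variable $U$ serves only as a tool and is removed in Part 4.

**2.** We show that $U$ does not help to predict $Y_B$. Let $p(u\mid Y)$ be the conditional density of $U$, and put $\lambda=p(U\mid Y)/\varphi(U)$. Then $\mathbb E\lambda^{-1}=1$, and $\mathbb E\lambda\le e^{s\ell R^2}$ by Jensen's inequality. Markov's inequality applied to both tails shows that $\beta=-\log\lambda$ satisfies $\mathbb E\beta^2\le C(1+s)^2$.

Choose $k=\lfloor m/(2\ell)\rfloor$ disjoint blocks $B_i$ of size $2\ell$, and put
$$S_i=\prod_{j\in B_i}\frac{\varphi(Y_j)}{\varphi(Y_j-\theta_{a_j})}-1 .$$
Given the centers, the labels, and $U$, these variables are independent and centered, with variance at most $e^{2\ell R^2}$.

Weighting by $1+S_i$ replaces the data in $B_i$ with independent standard Gaussian noise. Gibbs' inequality and exchangeability therefore give
$$\mathbb E[\beta(1+S_i)]\ge-\mathbb E\log\frac{p(U\mid Y^-)}{\varphi(U)}=\mathbb E\beta+I(U;Y_B\mid Y^-).$$
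Summing over $i$ and applying the Cauchy–Schwarz inequality yields
$$I(U;Y_B\mid Y^-)\le C(1+s)/\sqrt k\to0. \tag{11}$$

**3.** Let $X_B$ be the unlabeled partition that $X_*$ induces on $B$. Let $\mathbb P_\theta$ be the law of $(X_B,Y_B)$ for known centers $\theta$. Put $\hat\theta=\mathbb E[\theta\mid Y^-,U]$.

Condition on $Y^-$, $U$, and the labels in $B$. These labels are independent of $(\theta,Y^-,U)$. Hence $\Delta=(\theta_{a_j}-\hat\theta_{a_j})_{j\in B}$ is centered, and $|\Delta|^2\le8\ell R^2$. Let $\Delta'$ be an independent copy. The $\chi^2$-divergence of the law of $Y_B$ from the unit-covariance Gaussian with mean $(\hat\theta_{a_j})_{j\in B}$ equals
$$\mathbb E\,e^{\Delta\cdot\Delta'}-1\le C\,\mathbb E(\Delta\cdot\Delta')^2\le C\|\operatorname{Cov}(\theta\mid Y^-,U)\|_F^2 .$$
By (10), we obtain
$$\mathbb E\,\mathrm{TV}\bigl(\operatorname{Law}(X_B,Y_B\mid Y^-,U),\ \mathbb P_{\hat\theta}\bigr)\to0. \tag{12}$$

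**4.** Let $U'$ be an independent copy of $U$ given $Y^-$, with corresponding estimate $\hat\theta'$. Put $G_\theta=\sum_aw_a\mathcal N(\theta_a,I)$. By (11), (12), and Pinsker's inequality, both $G_{\hat\theta}$ and $G_{\hat\theta'}$ are close to $\operatorname{Law}(Y_1\mid Y^-)$. Thus $\mathbb E\,\mathrm{TV}(G_{\hat\theta},G_{\hat\theta'})\to0$.

If $G_\theta=G_{\theta'}$, Fourier transformation shows that the two mixing measures agree. Since $w$ is unambiguous, the multisets of pairs $(w_a,\theta_a)$ agree as well. Hence $\mathbb P_\theta=\mathbb P_{\theta'}$.

The distances $\mathrm{TV}(G_\theta,G_{\theta'})$ and $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})$ are continuous in $(\theta,\theta')$. Both can be computed in the span of the $2\ell$ centers, and hence in $\mathbb R^{2\ell}$. By compactness, the second tends to zero with the first, uniformly in $d$. Therefore $\mathbb E\,\mathrm{TV}(\mathbb P_{\hat\theta},\mathbb P_{\hat\theta'})\to0$.

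Combining this with (12) and averaging over $U$ gives
$$\mathbb E\,\mathrm{TV}\bigl(\operatorname{Law}(X_B,Y_B\mid Y^-),\ \mathbb P_{\hat\theta'}\bigr)\to0.$$
Under $\mathbb P_{\hat\theta'}$, the variables $T_J$ and $T_{J'}$ are independent given $Y_B$. Now (F1) proves the claim of Part 1.

**5.** Suppose that label sets $I_0,I_1$ have the same total weight but different multisets of weights. Take $d=1$ and a fair bit $U$. Put $\theta_a=R$ for $a\in I_U$ and $\theta_a=0$ otherwise. Both values of $U$ give the same mixture density $g$, so $U$ remains fair given $Y$.

Given $Y$ and $U=u$, the labels are independent with a mean matrix $\mathbf N_u$. Row $a$ of $\mathbf N_u$ evaluates at the data the function $w_a\varphi(\cdot-R)/g$ if $a\in I_u$, and the function $w_a\varphi/g$ otherwise. The two multisets of functions differ. By the law of large numbers, $\delta(N_0,N_1)$ has a positive limit.

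Put $d_u(Z)=1-\|\mathbf N_u\|^2+\delta(N_u,Z)^2$. By (F2), we have $\eta(Q_Y)\ge\frac12|d_0(Z)-d_1(Z)|-o(1)$ for every $Z$. The difference $d_0-d_1$ changes by $2\delta(N_0,N_1)^2$ between $Z=N_0$ and $Z=N_1$. Hence $\eta(Q_Y)\ge\frac12\delta(N_0,N_1)^2-o(1)$. ∎

### B.5 Proof of Corollary 4.5

**1.** Given $Y$ and the sample, $X_*$ has law $Q_Y$. The definition of $\eta$ gives $\delta(M_n,X_*)^2=V+\delta(M_n,M)^2+o(1)$ in $L^1$. By Theorem 3.2, we have $\mathbb E\kappa(Q_Y)\to0$, and hence $\delta(M_n,M)^2=V/n+o(1)$ uniformly in $n$. The statement on $\delta(X_1,X_2)$ is Proposition 3.1(2).

**2.** For hard $Z$, put $\phi_M(Z)=\max_{\mathbf P}\langle\mathbf M,\mathbf{PZ}\rangle$. The posterior expected misclassification rate of $Z$ is within $\eta/2$ of $\frac12(V+1+\|\mathbf M\|^2)-\phi_M(Z)$. The vote maximizes $\phi_{M_n}$ over $\mathcal P^+$, and $|\phi_M-\phi_{M_n}|\le\delta(M,M_n)$. Its excess risk is therefore at most
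$$2\,\mathbb E\delta(M,M_n)+\mathbb E\eta\le2/\sqrt n+o(1).$$
∎

## References

[1] J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.

[2] J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. arXiv:2005.03115.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.

[5] H.-B. Chen and V. Issa. Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.

[6] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[7] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

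[8] E. Dimitriadou, A. Weingessel, and K. Hornik. A combination scheme for fuzzy clustering. *Int. J. Pattern Recognit. Artif. Intell.*, 2002.

[9] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.

[10] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

[11] B. J. Jain. Homogeneity of cluster ensembles. arXiv:1602.02543.

[12] B. J. Jain. Condorcet's jury theorem for consensus clustering and its implications for diversity. arXiv:1604.07711.

[13] M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.

[14] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[15] D. G. Mixon, T. Needham, and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.

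[16] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[17] M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

[18] T. P. Peixoto. Revealing consensus and dissensus between network partitions. *Phys. Rev. X*, 2021.

[19] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[20] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

[21] G. Semerjian. Some observations on the ambivalent role of symmetries in Bayesian inference problems. arXiv:2501.07975.

[22] M. Stephens. Dealing with label switching in mixture models. *J. R. Stat. Soc. B*, 2000.

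[23] A. Topchy, M. Law, A. K. Jain, and A. Fred. Analysis of consensus partition in cluster ensemble. *IEEE International Conference on Data Mining*, 2004.

[24] Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024.
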